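\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\En}{\mathcal E}
\newcommand{\Xb}{\overline X}
\newcommand{\Wb}{\overline W}
\newcommand{\Gb}{\overline{\mathcal G}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A finite-energy variational characterization of\\ Langevin--Smoluchowski diffusions}
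\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karatzas and Tschiderer showed that a Langevin--Smoluchowski diffusion, reversed at time $T$, regains its original dynamics when its drift is controlled optimally under an entropic cost. They defined the cost through stopping times, and left open whether the optimal control has finite energy. For a smooth potential without explosion and a flow of finite relative entropy, we remove the stopping times on every horizon $s<T$. We bound the energy by $K(s/T)$ times the dissipated entropy, where $K$ is explicit and best possible. For $s=T$ we give a necessary and sufficient condition for finite energy. We also solve the problem for initial densities that vanish on a set of positive measure, in which case the value acquires an additional term. The result for $s<T$ extends, with the same constant, to reversible Markov processes with an invariant probability measure and a strongly continuous semigroup.

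\medskip
\noindent\emph{MSC 2020 subject classifications:} Primary 93E20, 94A17; secondary 60G44, 60J25, 60J60.
\end{abstract}

\section{Introduction}

When a Langevin--Smoluchowski diffusion is observed backwards in time, its drift acquires an additional term. This is the score, the logarithmic gradient of the likelihood ratio between the current distribution and the Gibbs measure. Karatzas and Tschiderer \cite[Theorem 4.1]{KT} found a stochastic control problem whose solution cancels this term, so that the optimally controlled backward motion is again of Langevin--Smoluchowski type. The value of the problem is the relative entropy at the time of reversal.

Their cost is a lower limit of expectations along stopping times that depend on the control. One would prefer an ordinary expectation, minimized over controls of finite energy. The obstacle is described in \cite[Section 5]{KT}: the energy of the optimal control integrates the squared score at one time against the distribution at a \emph{later} time, and its finiteness is left undecided there.

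We settle this question for flows of finite relative entropy. On each horizon shorter than the time of reversal the energy is finite, and the characterization holds without localization. The energy obeys a sharp bound whose constant depends on neither the potential nor the dimension. On the full horizon it can be infinite, and we determine exactly when this happens. We also find the value and the optimizer of the original problem when the initial density has zeros. The hypotheses of \cite{KT} allow this case, but the conclusion stated there has to be modified if the zeros form a set of positive measure.

The link between time reversal, entropy and control goes back to F\"ollmer \cite{Fo} and Pavon \cite{Pa}. Our verification arguments are versions of the Gibbs variational principle on path space, as used by Mitter and Newton \cite{MN}. Raginsky \cite{Ra} applies this principle to time reversal, for Lipschitz drifts and costs with Lipschitz gradients; Zhang \cite{Zh} treats time-inhomogeneous diffusions. Square integrability of the score under the \emph{original} measure is well understood \cite{CCGL,FJ,KST}. We know of no earlier estimate under the optimally controlled measure that requires only finite entropy.

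Our estimate is obtained by running the flow of marginals at a higher speed, through a drift proportional to the score. This device is borrowed from the theory of thermodynamic uncertainty relations \cite{DS,LGU}. Its counterpart for jumps rests on a quadratic bound of Gingrich, Horowitz, Perunov and England \cite{GHPE}. The closest result we know is due to Nishiyama and Hasegawa \cite{NH}. Their bound on temporal Fisher information is the infinitesimal form of the one-speed case of \eqref{eq:twotime} below. Shiraishi and Saito \cite{SS} bound the relative entropy of an earlier marginal with respect to a later one, whereas we need the opposite order. What we add is a rigorous finite-speed estimate without growth conditions, its optimization and sharpness for the control problem, and the analysis of the full horizon.

\subsection{Preview}

Sections \ref{sec:setting} and \ref{sec:rev} introduce the diffusion $X$, its marginals $P(t)$, their entropies $\HH(t)=H(P(t)\,|\,Q)$ relative to the Gibbs measure, and the reversed process $\Xb(s)=X(T-s)$. Section \ref{sec:loc} solves the problem of \cite{KT} for an arbitrary initial density $p_0$, provided that $\HH(T)$ is finite. The value is
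\[
\HH(T)-\int\log\PP^x\big[p_0(X(T))>0\big]\,P(T)(\mathrm dx).
\]

From Section \ref{sec:main} on, $\HH(t)$ is assumed finite for all $t\ge0$. Our main result is Theorem \ref{thm:main}. For $0<s<T$, the problem on $[0,s]$ without stopping times has value $\HH(T)$ and a unique optimal control. This control restores the Langevin--Smoluchowski dynamics, and its energy satisfies
\begin{equation}\label{eq:K}
\En(s)\le K(s/T)\big(\HH(0)-\HH(T+s)\big),\qquad
K(\rho):=\begin{cases}1,&0<\rho\le\sqrt2-1,\\[1mm]
\dfrac{(1+\rho^2)^2}{4\rho(1-\rho^2)},&\sqrt2-1<\rho<1.\end{cases}
\end{equation}
For no value of $s/T$ can the constant be lowered.

Section \ref{sec:end} shows that $\En(T)$ is finite exactly when $H(P(2T)\,|\,P(0))$ is, and computes the limit of $(T-s)\En(s)$ as $s\uparrow T$. Section \ref{sec:iter} shows that all later stages of the forward-backward iteration of \cite{KT} have finite energy, and extends the main result to reversible Markov processes. The appendices contain the proof of sharpness and an inequality for symmetric semigroups.

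\section{The setting}\label{sec:setting}

Let $\Psi\colon\R^n\to\R$ be of class $C^\infty$, and suppose that the equation
\begin{equation}\label{eq:sde}
\mathrm dX(t)=-\nabla\Psi(X(t))\dd t+\mathrm dW(t)
\end{equation}
does not explode from any starting point. No other condition is placed on $\Psi$. We write $\PP^x$ for the law on $C([0,\infty);\R^n)$ of the solution started at $x$, and $\PP$ for its law when $X(0)$ has a given Borel density $p_0$. The $\PP$-distribution of $X(t)$ is $P(t)$, and $S:=\{p_0>0\}$.

\subsection{Symmetry and regularity}

Put $q:=e^{-2\Psi}$, $Q(\mathrm dx):=q(x)\dd x$ and $\QQ:=\int\PP^x\,Q(\mathrm dx)$. If $Q$ is finite, we add a constant to $\Psi$ to make it a probability measure. By the formulas of Girsanov and It\^o, the density of $\PP^x$ with respect to Wiener measure on $[0,t]$ is
\[
\exp\Big(\Psi(x)-\Psi(X(t))-\tfrac12\int_0^t\big(|\nabla\Psi|^2-\Delta\Psi\big)(X(r))\dd r\Big).
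\]
This has two standard consequences. First, the $\sigma$-finite measure $\QQ$ is invariant under time reversal on every interval $[0,t]$. Secondly, for every ball $B$ and every $t_0>0$ there is a $\kappa>0$ such that the transition density satisfies
\begin{equation}\label{eq:kernel}
\mathsf k(t,x,y)\ge\kappa\,e^{-|x-y|^2/(2t)},\qquad x,y\in B,\quad 0<t\le t_0.
\end{equation}
Indeed, the Brownian bridges involved stay in a fixed larger ball with probability at least $1/2$.

Let $g\ge0$ be bounded or $Q$-integrable, and not a.e.\ zero. By hypoellipticity and \eqref{eq:kernel}, the function $g_t(x):=\E^x[g(X(t))]$ has a version that is smooth and strictly positive on $(0,\infty)\times\R^n$ and solves
\begin{equation}\label{eq:back}
\partial_tg_t=\tfrac12\Delta g_t-\langle\nabla\Psi,\nabla g_t\rangle .
\end{equation}
We always use this version, and set $g_0:=g$.

\subsection{Likelihood ratio and relative entropy}

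For $g=\ell_0:=p_0/q$ we write $\ell(t,\cdot):=g_t$ and $L:=\log\ell$. By symmetry, $P(t)$ has density $p(t,\cdot)=\ell(t,\cdot)q$, and \eqref{eq:back} becomes
\begin{equation}\label{eq:fp}
\partial_tp=\tfrac12\Delta p+\dv(p\nabla\Psi)=\tfrac12\dv(p\nabla L).
\end{equation}
We define
\[
\HH(t):=H(P(t)\,|\,Q)=\int L(t,\cdot)\dd P(t),\qquad
D(a,b):=\tfrac12\int_a^b\!\!\int|\nabla L(t,\cdot)|^2\dd P(t)\dd t,
\]
and call $\HH(t)$ finite if its integral converges absolutely. In Sections \ref{sec:main}--\ref{sec:iter} we assume that
\begin{equation}\label{eq:H}
\HH(t)\text{ is finite for every }t\ge0 .
\end{equation}
If $Q$ is a probability measure, Jensen's inequality reduces this to $\HH(0)<\infty$. Non-explosion and \eqref{eq:H} both hold under the assumptions of \cite[Section 2]{KT}.

\section{Reversal of time}\label{sec:rev}

Fix $T\in(0,\infty)$. For $0\le s\le T$, let $\Xb(s):=X(T-s)$ and $\Gb(s):=\sigma(\Xb(u):u\le s)$. Stochastic integrals are taken in the usual augmentation under the measure at hand. For a Brownian motion $B$ and a progressively measurable process $a$, we abbreviate
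\[
A_s(a,B):=\int_0^s\langle a,\mathrm dB\rangle+\tfrac12\int_0^s|a|^2\dd u .
\]
We shall use the following form of F\"ollmer's entropy formula.

\begin{lemma}\label{lem:A}
If $\int_0^s|a|^2\dd u<\infty$ a.s., then $A_s(a,B)$ has integrable negative part, and
$\E[A_s(a,B)]=\frac12\E\int_0^s|a|^2\dd u$ in $[0,\infty]$.
\end{lemma}

\begin{proof}
The process $e^{-A}$ is a positive local martingale, hence a supermartingale. This gives the first claim. The second is clear if its right-hand side is finite. In general, let $\tau_j\le s$ be the first time at which $\int_0^\cdot|a|^2\dd u$ reaches $j$, with $\tau_j=s$ if there is none. The conditional Jensen inequality gives $\E[A_s]\ge\E[A_{\tau_j}]=\frac12\E\int_0^{\tau_j}|a|^2\dd u$. Let $j\to\infty$.
\end{proof}

On $\Gb(T)$ we introduce the probability measure
\[
\PP_*:=\ell(T,\Xb(0))\cdot\QQ ,
\]
with expectation $\E_*$. Since $\QQ$ is reversible, under $\PP_*$ we have
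\begin{equation}\label{eq:star}
\mathrm d\Xb(s)=-\nabla\Psi(\Xb(s))\dd s+\mathrm d\Wb_*(s),\qquad \Xb(s)\sim P(T+s),
\end{equation}
for a Brownian motion $\Wb_*$. For $g$ as in \eqref{eq:back}, put
\[
Y^g(s):=\frac{g_{T-s}(\Xb(s))}{g_T(\Xb(0))}\quad(s\le T),\qquad
\xi^g(s):=\nabla\log g_{T-s}(\Xb(s))\quad(s<T).
\]
By the Markov property, $Y^g$ is a $\PP_*$-martingale on $[0,T]$. It is continuous at $T$ by martingale convergence, because the $\Gb(s)$ with $s<T$ generate $\Gb(T)$. By \eqref{eq:back}, on $[0,T)$ it is the stochastic exponential of $\int\langle\xi^g,\mathrm d\Wb_*\rangle$. Such an exponential tends to zero exactly where the quadratic variation diverges. Thus
\begin{equation}\label{eq:zero}
\Big\{\int_0^T|\xi^g|^2\dd s<\infty\Big\}=\{g(X(0))>0\}\qquad\PP_*\text{-a.s.}
\end{equation}

For $g=\ell_0$ we write simply $Y$ and $\xi$. Then $\PP=Y(T)\cdot\PP_*$ on $\Gb(T)$. Hence $\int_0^T|\xi|^2\dd s<\infty$ holds $\PP$-a.s., and $\Wb:=\Wb_*-\int_0^\cdot\xi\dd u$ is a $\PP$-Brownian motion by Girsanov's theorem. This is the classical time-reversal formula. Moreover, $\PP$-a.s.,
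\begin{equation}\label{eq:logY}
L(T-s,\Xb(s))-L(T,\Xb(0))=\log Y(s)=A_s(\xi,\Wb),\qquad 0\le s\le T.
\end{equation}
Since $T$ is arbitrary, Lemma \ref{lem:A} recovers under \eqref{eq:H} the dissipation identity of \cite{FJ,KST}:
\begin{equation}\label{eq:diss}
D(a,b)=\HH(a)-\HH(b)<\infty,\qquad 0\le a\le b<\infty .
\end{equation}

\section{The localized control problem}\label{sec:loc}

We index controls by reversed time. Let $\Gamma$ consist of the processes $\gamma$, progressively measurable for $(\Gb(s))$, such that $\int_0^T|\gamma|^2\dd s<\infty$ holds $\PP$-a.s.\ and the stochastic exponential $Z^\gamma$ of $\int\langle\gamma,\mathrm d\Wb\rangle$ is a $\PP$-martingale on $[0,T]$. Put $\PP^\gamma:=Z^\gamma(T)\cdot\PP$ on $\Gb(T)$, with expectation $\E^\gamma$. Under this measure $\Wb^\gamma:=\Wb-\int_0^\cdot\gamma\dd u$ is a Brownian motion, $\Xb(0)\sim P(T)$, and
\[
\mathrm d\Xb(s)=\big(\xi(s)+\gamma(s)-\nabla\Psi(\Xb(s))\big)\dd s+\mathrm d\Wb^\gamma(s).
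\]
The cost of \cite{KT} is
\[
\mathcal I(\gamma):=\liminf_{j\to\infty}\E^\gamma\Big[L(T-\sigma_j,\Xb(\sigma_j))+\tfrac12\int_0^{\sigma_j}|\gamma|^2\dd u\Big],
\]
where $\sigma_j:=\inf\{s:\int_0^s(|\xi|^2+|\gamma|^2)\dd u\ge j\}\wedge T$. The candidate optimizer is the score control
\[
\gamma_*(s):=-\xi(s)=-\nabla L(T-s,\Xb(s)).
\]

We have $\log Z^\gamma(s)=A_s(\gamma,\Wb^\gamma)$. Adding \eqref{eq:logY} and completing the square gives $\log(Z^\gamma Y)(s)=A_s(\gamma-\gamma_*,\Wb^\gamma)$, that is,
\begin{equation}\label{eq:path}
L(T-s,\Xb(s))+A_s(\gamma,\Wb^\gamma)=L(T,\Xb(0))+A_s(\gamma-\gamma_*,\Wb^\gamma).
\end{equation}
Suppose that $\HH(T)$ is finite. We stop \eqref{eq:path} at $\sigma_j$, take expectations and use monotone convergence. Since $(Z^\gamma Y)(T)=\mathrm d\PP^\gamma/\mathrm d\PP_*$, Lemma \ref{lem:A} yields
\begin{equation}\label{eq:I}
\mathcal I(\gamma)=\HH(T)+\tfrac12\E^\gamma\int_0^T|\gamma-\gamma_*|^2\dd u=\HH(T)+H(\PP^\gamma\,|\,\PP_*).
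\end{equation}

It remains to see how close to $\PP_*$ an admissible law can come. Let $0\le g\le1$ be positive on $S$, and put $\gamma_g:=\xi^g-\xi$. By \eqref{eq:zero}, this process is $\PP$-a.s.\ square integrable on $[0,T]$. Subtracting the logarithms of the two exponentials gives $Z^{\gamma_g}=Y^g/Y$. Therefore
\begin{equation}\label{eq:mass}
\E_\PP[Z^{\gamma_g}(s)]=1\quad(s<T),\qquad
\E_\PP[Z^{\gamma_g}(T)]=\E_*\big[Y^g(T);\,X(0)\in S\big].
\end{equation}
In particular, if $\{g>0\}=S$, then $\gamma_g\in\Gamma$ and $\PP^{\gamma_g}=Y^g(T)\cdot\PP_*$. We write $\gamma_S$ for the control obtained from $g=\mathbf 1_S$, and arrive at the following result.

\begin{theorem}\label{thm:loc}
Suppose that $\HH(T)$ is finite, and set
\[
\Theta:=-\int\log\PP^x[X(T)\in S]\,P(T)(\mathrm dx)\in[0,\infty].
\]
Then, for every $\gamma\in\Gamma$,
\begin{equation}\label{eq:gap}
\mathcal I(\gamma)=\HH(T)+\Theta+H(\PP^\gamma\,|\,\PP^{\gamma_S}).
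\end{equation}
Thus $\min_\Gamma\mathcal I=\HH(T)+\Theta$. The optimal law $\PP^{\gamma_S}$ is unique if $\Theta<\infty$, which is the case under \eqref{eq:H}. The following are equivalent: \textup{(a)} $\Theta=0$; \textup{(b)} $\gamma_*\in\Gamma$; \textup{(c)} $p_0>0$ a.e. If they hold, then $\gamma_S=\gamma_*$.
\end{theorem}

\begin{proof}
Let $h(x):=\PP^x[X(T)\in S]$. Then $\PP^\gamma$-a.s.
\[
\log\frac{\mathrm d\PP^\gamma}{\mathrm d\PP_*}=\log\frac{\mathrm d\PP^\gamma}{\mathrm d\PP^{\gamma_S}}-\log h(\Xb(0)).
\]
Both terms on the right have integrable negative parts, so \eqref{eq:I} gives \eqref{eq:gap}. Taking $\gamma=0$ in these two identities shows that $\Theta\le D(0,T)$, which is finite under \eqref{eq:H}.

Since the transition density is positive, (a) is equivalent to (c). For $g\equiv1$ we have $\gamma_g=\gamma_*$, and \eqref{eq:mass} gives $\E_\PP[Z^{\gamma_*}(T)]=P(2T)(S)$. Hence (b) is also equivalent to (c). Finally, (c) means that $\mathbf 1_S=1$ a.e.
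\end{proof}

\begin{remark}
For $p_0>0$ a.e., this contains \cite[Theorem 4.1]{KT}, without its growth, moment, continuity and initial-entropy hypotheses. Positivity is not assumed there, but it is used when $p(0,y)$ is cancelled in \cite[(4.26)]{KT}, and Theorem \ref{thm:loc} shows that it is necessary. In general, given its starting point, the optimal backward motion is the Langevin--Smoluchowski diffusion conditioned to end in $S$.
\end{remark}

\section{From localized costs to finite energy}\label{sec:main}

We now assume \eqref{eq:H}. For $0<s\le T$, let $\Gamma_2(s)$ consist of those $\gamma\in\Gamma$ that vanish on $(s,T]$ and satisfy $\E^\gamma\int_0^s|\gamma|^2\dd u<\infty$. For such controls consider
\[
\mathcal J_s(\gamma):=\E^\gamma\Big[L(T-s,\Xb(s))+\tfrac12\int_0^s|\gamma|^2\dd u\Big].
\]
The variable $A_s(\gamma,\Wb^\gamma)$ is now integrable. By \eqref{eq:path} and Lemma \ref{lem:A}, the cost is well defined in $(-\infty,\infty]$, and
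\begin{equation}\label{eq:J}
\mathcal J_s(\gamma)=\HH(T)+\tfrac12\E^\gamma\int_0^s|\gamma-\gamma_*|^2\dd u .
\end{equation}
The difficulty is to decide whether the score control is admissible. Its energy is
\[
\En(s):=\tfrac12\E_*\int_0^s|\gamma_*|^2\dd u=\tfrac12\int_{T-s}^T\int|\nabla L(t,x)|^2\,p(2T-t,x)\dd x\dd t .
\]
The quantity whose finiteness is left open in \cite[(5.3), (5.4)]{KT} is $2\En(T)$.

\begin{proposition}\label{prop:id}
For $0<s\le T$ we have, in $[0,\infty]$,
\begin{equation}\label{eq:id}
\En(s)=D(T,T+s)+H\big(P(T+s)\,|\,P(T-s)\big).
\end{equation}
\end{proposition}

\begin{proof}
If $s=T$ and $S^c$ has positive Lebesgue measure, then $P(2T)(S^c)>0$. Both sides are then infinite, the left one by \eqref{eq:zero}. In all other cases, $-\log Y(s)=A_s(\gamma_*,\Wb_*)$ holds $\PP_*$-a.s. On the other hand,
\[
-\log Y(s)=L(T,\Xb(0))-L(T+s,\Xb(s))+\log\frac{p(T+s,\Xb(s))}{p(T-s,\Xb(s))}.
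\]
Take expectations, using Lemma \ref{lem:A}, \eqref{eq:star} and \eqref{eq:diss}.
\end{proof}

\subsection{Running the flow at a higher speed}

To estimate the last term of \eqref{eq:id}, we steer the forward diffusion so that at time $t$ it has the distribution $P(u)$. Let $0<\varepsilon<\min(t,u)$, and let $\phi\colon[\varepsilon,t]\to[\varepsilon,u]$ be an increasing bijection with finitely many linear pieces. Let the $i$-th piece have slope $\lambda_i$ and range $[a_i,b_i]$. Put
\[
c(\lambda):=\frac{(\lambda-1)^2}{4\lambda},\qquad C_\phi:=\sum_ic(\lambda_i)D(a_i,b_i),\qquad
\alpha(r,x):=\frac{1-\phi'(r)}2\,\nabla L(\phi(r),x).
\]
Let $Z$ be the stochastic exponential of $\int_\varepsilon^\cdot\langle\alpha(r,X(r)),\mathrm dW(r)\rangle$ under $\PP$, in the forward filtration. The proof of the next lemma uses the entropy method familiar from the construction of Nelson's diffusions \cite{CL,MZ}.

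\begin{lemma}\label{lem:speed}
The measure $\Pi:=Z(t)\cdot\PP$ is a probability measure under which $X(r)\sim P(\phi(r))$ for $\varepsilon\le r\le t$. Moreover,
\[
H(\Pi\,|\,\PP)=\tfrac12\E_\Pi\int_\varepsilon^t|\alpha(r,X(r))|^2\dd r=C_\phi .
\]
\end{lemma}

\begin{proof}
Set $m(r,x):=p(\phi(r),x)$ and $\beta:=\alpha-\nabla\Psi$. On each linear piece, \eqref{eq:fp} gives $\partial_rm=\frac12\Delta m-\dv(\beta m)$. A change of the time variable gives
\begin{equation}\label{eq:Cphi}
\tfrac12\int_\varepsilon^t\!\!\int|\alpha|^2m\dd x\dd r=C_\phi<\infty .
\end{equation}
Let $B_j:=\{|x|<j\}$ and $\tau_j:=\inf\{r\ge\varepsilon:X(r)\notin B_j\}$. Since $\alpha$ is bounded on $[\varepsilon,t]\times B_j$, the measure $\Pi_j:=Z(t\wedge\tau_j)\cdot\PP$ is a probability measure. Under it, $X$ has drift $\beta$ on $[\varepsilon,t\wedge\tau_j]$. We claim that
\begin{equation}\label{eq:dom}
\Pi_j[X(r)\in\mathrm dx,\ r<\tau_j]\le m(r,x)\dd x,\qquad\varepsilon\le r\le t .
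\end{equation}

This is true for $r=\varepsilon$. Suppose that it holds at the left endpoint $r_0$ of a linear piece, and let $r>r_0$ belong to that piece. Given $0\le f\in C_c^\infty(B_j)$, let $w\ge0$ be the classical solution of
\[
\partial_\theta w+\tfrac12\Delta w+\langle\beta,\nabla w\rangle=0\ \text{ on }[r_0,r]\times B_j,\qquad w(r,\cdot)=f,\qquad w=0\text{ on }\partial B_j .
\]
It is smooth up to the boundary, and its outer normal derivative satisfies $\partial_\nu w\le0$. Green's formula gives
\[
\frac{\mathrm d}{\mathrm d\theta}\int_{B_j}wm\dd x=-\tfrac12\int_{\partial B_j}m\,\partial_\nu w\ge0 .
\]
Together with It\^o's formula, this yields
\[
\E_{\Pi_j}[f(X(r));r<\tau_j]=\E_{\Pi_j}[w(r_0,X(r_0));r_0<\tau_j]\le\int_{B_j}(wm)(r_0,x)\dd x\le\int f(x)\,m(r,x)\dd x .
\]
Induction over the pieces proves \eqref{eq:dom}.

By Lemma \ref{lem:A}, \eqref{eq:Cphi} and \eqref{eq:dom}, we have $H(\Pi_j\,|\,\PP)\le C_\phi$ for all $j$. The variables $Z(t\wedge\tau_j)$ are therefore uniformly integrable. Since $X$ does not explode under $\PP$, they converge to $Z(t)$ in $L^1(\PP)$, and $\Pi$ is a probability measure. Letting $j\to\infty$ in \eqref{eq:dom} gives $\Pi[X(r)\in\mathrm dx]\le m(r,x)\dd x$. Both sides have mass one, so they are equal. The last assertion follows from Lemma \ref{lem:A} and \eqref{eq:Cphi}.
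\end{proof}

Passing to the distributions of $X(t)$ cannot increase relative entropy, so $H(P(u)\,|\,P(t))\le C_\phi$. Now take $0=u_0<u_1<\dots<u_k=u$ and speeds $\lambda_i>0$. Let the first piece of $\phi$ map $[\varepsilon,u_1/\lambda_1]$ onto $[\varepsilon,u_1]$, and let the $i$-th piece, for $i\ge2$, have slope $\lambda_i$ and range $[u_{i-1},u_i]$. Letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{eq:twotime}
H\big(P(u)\,|\,P(t)\big)\le\sum_{i=1}^kc(\lambda_i)\,D(u_{i-1},u_i)
\qquad\text{whenever}\quad t=\sum_{i=1}^k\frac{u_i-u_{i-1}}{\lambda_i}.
\end{equation}
Two speeds suffice for the optimal energy bound. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}, and let $0<s<T$.
\begin{enumerate}
\item[\textup{(i)}] With $K$ as in \eqref{eq:K},
\[
\En(s)\le K(s/T)\big(\HH(0)-\HH(T+s)\big)<\infty .
\]
In particular, $M:=\int_0^\cdot\langle\xi,\mathrm d\Wb_*\rangle$ is a square-integrable $\PP_*$-martingale on $[0,s]$.
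\item[\textup{(ii)}] The control $\gamma_*\mathbf 1_{[0,s]}$ belongs to $\Gamma_2(s)$. Up to $\mathrm du\otimes\PP$-null sets it is the only minimizer of $\mathcal J_s$, and
\[
\min_{\gamma\in\Gamma_2(s)}\E^\gamma\Big[L(T-s,\Xb(s))+\tfrac12\int_0^s|\gamma|^2\dd u\Big]=H(P(T)\,|\,Q).
\]
Under this control, $(\Xb(u))_{0\le u\le s}$ is the Langevin--Smoluchowski diffusion started from $P(T)$.
\item[\textup{(iii)}] The constant is optimal for all $s$, $T$ and $n$. More precisely, $K(s/T)$ is the supremum of $\En(s)/\HH(0)$ over the pairs $(\Psi,p_0)$ that satisfy the assumptions of \cite[Section 2]{KT}, with $Q$ finite, $p_0>0$ and $P(0)\ne Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\rho:=s/T$. By \eqref{eq:id} and \eqref{eq:twotime},
\begin{equation}\label{eq:two}
\En(s)\le c(\lambda_1)D(0,T)+\big(1+c(\lambda_2)\big)D(T,T+s)\qquad\text{if}\quad\frac1{\lambda_1}+\frac\rho{\lambda_2}=1-\rho .
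\end{equation}
For $\rho\le\sqrt2-1$, take $\lambda_2=1$ and $\lambda_1=1/(1-2\rho)\in(1,3+2\sqrt2\,]$. Then $c(\lambda_2)=0$ and $c(\lambda_1)\le1$. For $\rho>\sqrt2-1$, take
\begin{equation}\label{eq:speeds}
\lambda_1=\frac{1+\rho}{\rho(1-\rho)},\qquad\lambda_2=\frac{\rho(1+\rho)}{1-\rho}.
\end{equation}
These speeds exceed one, satisfy the constraint, and give $c(\lambda_1)=1+c(\lambda_2)=K(\rho)$. In both cases \eqref{eq:diss} yields the bound.

(ii) By \eqref{eq:mass} with $g\equiv1$, the control $\gamma:=\gamma_*\mathbf 1_{[0,s]}$ belongs to $\Gamma$. Since $Z^\gamma(s)=1/Y(s)$, we have $\PP^\gamma=\PP_*$ on $\Gb(s)$. Thus $\gamma\in\Gamma_2(s)$ by (i), and the other claims follow from \eqref{eq:J} and \eqref{eq:star}.

(iii) When $Q$ is a probability measure, $\HH(T+s)\ge0$, so the supremum is at most $K(\rho)$. The reverse inequality is proved in Appendix \ref{app:sharp}.
\end{proof}

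\subsection{Discussion: the entropic form of the cost}

Let $Q$ be a probability measure, let $\gamma\in\Gamma_2(s)$, and let $\mu$ be the $\PP^\gamma$-distribution of $\Xb(s)$. By Lemma \ref{lem:A}, the energy of $\gamma$ equals $H(\PP^\gamma\,|\,\PP)$, which dominates $H(\mu\,|\,P(T-s))$. Consequently,
\[
\mathcal J_s(\gamma)=H(\mu\,|\,Q)+\Big(H(\PP^\gamma\,|\,\PP)-H\big(\mu\,|\,P(T-s)\big)\Big).
\]
This is the criterion of \cite[(1.1), (1.2)]{KT} on the horizon $s$. Theorem \ref{thm:main} guarantees that, for $s<T$, all three entropies are finite at the optimum, whether or not $p_0$ has zeros.

\section{The full horizon}\label{sec:end}

The constant $K(s/T)$ grows like $T/(2(T-s))$ as $s\uparrow T$. The next theorem shows that the energy itself grows at this order whenever $P(0)$ does not have full support. Its last part is an integrated version of Varadhan's small-time asymptotics \cite{HR,Va}, in which Lemma \ref{lem:speed} controls the tails.

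\begin{theorem}\label{thm:end}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[\textup{(i)}] The energy $\En(T)$ is finite if and only if $H(P(2T)\,|\,P(0))<\infty$.
\item[\textup{(ii)}] We have $\inf_{\Gamma_2(T)}\mathcal J_T=\HH(T)+\Theta$. If $p_0>0$ a.e., this infimum is attained if and only if $H(P(2T)\,|\,P(0))<\infty$.
\item[\textup{(iii)}] If $d(x)$ denotes the distance from $x$ to the support of $P(0)$, then
\[
\lim_{s\uparrow T}\,(T-s)\,\En(s)=\tfrac12\int d(x)^2\,P(2T)(\mathrm dx)<\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) This is the case $s=T$ of Proposition \ref{prop:id}.

(ii) By \eqref{eq:I} and \eqref{eq:J}, $\mathcal J_T=\mathcal I$ on $\Gamma_2(T)$, so the infimum is at least $\HH(T)+\Theta$. Put $g^j:=\min(1,j\ell_0)$, $\gamma_j:=\gamma_{g^j}\in\Gamma$ and $\Theta_j:=-\int\log g^j_T\dd P(T)$. Then $\PP$-a.s.
\begin{equation}\label{eq:Zj}
\log Z^{\gamma_j}(T)=\log\frac{g^j}{\ell_0}(X(0))+L(T,X(T))-\log g^j_T(X(T)).
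\end{equation}
For $j=1$ the first term on the right is $-L^+(0,X(0))$, which is $\PP$-integrable, as is the second. The left side is at most $Z^{\gamma_1}(T)$. Hence $\Theta_1<\infty$. Since $g^j\uparrow\mathbf 1_S$, it follows that $\Theta_j\downarrow\Theta$.

The first term on the right of \eqref{eq:Zj} is at most $\log j$, and $X(T)\sim P(T)$ under $\PP^{\gamma_j}$. By Lemma \ref{lem:A}, the energy of $\gamma_j$ is at most $\log j+\HH(T)+\Theta_j$, so $\gamma_j\in\Gamma_2(T)$. As $g^j\le1$, \eqref{eq:I} gives
\[
\mathcal J_T(\gamma_j)=\HH(T)+\E^{\gamma_j}\big[\log Y^{g^j}(T)\big]\le\HH(T)+\Theta_j .
\]
This identifies the infimum. If $p_0>0$ a.e., then $\Theta=0$ and $\gamma_*\in\Gamma$. By \eqref{eq:J}, the infimum is then attained exactly when $\gamma_*\in\Gamma_2(T)$, and (i) applies.

(iii) Write $t:=T-s$ and $u:=2T-t$. By \eqref{eq:id}, it suffices to compute the limit of $tH(P(u)\,|\,P(t))$ as $t\downarrow0$. Its finiteness then follows from Theorem \ref{thm:main}(i).

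\emph{Lower bound.} Fix $x$ and $0<\eta<d(x)$. Almost surely $|X(0)-x|\ge d(x)$. If also $|X(t)-x|\le\eta$, then the path has an increment of size at least $d(x)-\eta$ over a time interval spent in the closed ball of radius $d(x)$ around $x$. The drift is bounded on this ball, say by $C$. So $W$ has an increment of size at least $d(x)-\eta-Ct$ within $[0,t]$, and Schilder's theorem gives
\[
\limsup_{t\downarrow0}\,t\log\PP[|X(t)-x|\le\eta]\le-\tfrac12\big((d(x)-\eta)^+\big)^2 .
\]
This inequality is trivially true for $\eta\ge d(x)$. Let $f$ be continuous and compactly supported, with $0\le f\le d^2/2$. Covering its support by finitely many balls of radius $\eta$, and then letting $\eta\downarrow0$, we get $\limsup_{t\downarrow0}t\log\int e^{f/t}\dd P(t)\le0$. The entropy inequality
\begin{equation}\label{eq:DV}
H(\mu\,|\,\nu)\ge\int F\dd\mu-\log\int e^F\dd\nu
\end{equation}
with $F=f/t$ gives $\liminf_{t\downarrow0} tH(P(u)\,|\,P(t))\ge\int f\dd P(2T)$. Now let $f\uparrow d^2/2$.

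\emph{Upper bound.} Put $\Lambda:=\log(p(u,\cdot)/p(t,\cdot))$, and fix a closed ball $B$ and $\eta>0$. The $P(0)$-measure of the open ball of radius $d(x)+\eta$ around $x$ is positive and lower semicontinuous in $x$, hence bounded away from zero on $B$. By \eqref{eq:kernel}, there is a $\kappa'>0$ with $p(t,x)\ge\kappa'e^{-(d(x)+\eta)^2/(2t)}$ for $x\in B$ and $t\le T$. Also $p(u,\cdot)\to p(2T,\cdot)$ uniformly on $B$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:inside}
\limsup_{t\downarrow0}\,t\int_B\Lambda\dd P(u)\le\tfrac12\int d^2\dd P(2T).
\end{equation}

For the complement of $B$, apply Lemma \ref{lem:speed} with $\varepsilon=t/2$ and $\phi$ linear. Its slope satisfies $1\le\lambda\le4T/t$, so $tc(\lambda)\le T$. We have $\E_\Pi[1/Z(t)\,|\,X(t)]=e^{-\Lambda(X(t))}$, and Jensen's inequality gives
\[
t\int_{B^c}\Lambda\dd P(u)\le t\,\E_\Pi\big[\log Z(t);\,X(t)\notin B\big].
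\]
Under $\Pi$, the variable $\log Z(t)$ is the sum of $\frac12\int_\varepsilon^t|\alpha(r,X(r))|^2\dd r$ and a stochastic integral with second moment $2C_\phi\le2TD(0,2T)/t$. The stochastic integral thus contributes $O(\sqrt t)$. The other term contributes
\[
\frac{tc(\lambda)}2\int_\varepsilon^u\E_\Pi\Big[\big|\nabla L\big(\theta,X(\phi^{-1}(\theta))\big)\big|^2;\,X(t)\notin B\Big]\dd\theta .
\]
Since $X(\phi^{-1}(\theta))\sim P(\theta)$ under $\Pi$, for every $a>0$ this is at most
\[
aT^2P(u)(B^c)+\frac T2\int_0^{2T}\!\!\int\big(|\nabla L(\theta,\cdot)|^2-a\big)^+\dd P(\theta)\dd\theta .
\]
Let $t\downarrow0$, then $B\uparrow\R^n$, then $a\to\infty$. The last expression tends to zero, because $D(0,2T)<\infty$. Together with \eqref{eq:inside}, this proves the upper bound.
\end{proof}

\begin{example}[A strict local martingale]
Let $n=1$, $\Psi(x)=x^2/2$, and let $p_0(x)$ be proportional to $\exp(-e^{x^4})$. This density is smooth and positive, and all assumptions of \cite{KT} hold. Since $P(2T)$ is a convolution with a Gaussian law, $p(2T,x)\ge C^{-1}e^{-Cx^2}$ for some $C$. Hence $\E_*|L(0,X(0))|^{1/4}=\infty$.

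Suppose that $M$ were a $\PP_*$-martingale on $[0,T]$. Doob's weak-type inequality would give $\E_*\sup|M|^{1/2}<\infty$, and the Burkholder--Davis--Gundy inequality would give $\E_*\langle M\rangle(T)^{1/4}<\infty$. This is incompatible with
\[
L(0,X(0))=L(T,X(T))+M(T)-\tfrac12\langle M\rangle(T).
\]
So the local martingale $L(T,X(T))+M$ of \cite[(4.15)]{KT} need not be a martingale on $[0,T]$, although it is one on every shorter interval.
\end{example}

\section{The iterative procedure, and reversible Markov processes}\label{sec:iter}

\subsection{The energy of the later stages}

The alternating procedure of \cite[Sections 6 and 7]{KT} solves, at stage $k=0,1,2,\dots$, the full-horizon problem for the diffusion started from $P(kT)$. Let $\En_k$ be the energy of the score control at stage $k$. We have just seen that $\En_0$ can be infinite. This cannot happen at any later stage.

\begin{corollary}
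Assume \eqref{eq:H}, and let $k\ge1$. At stage $k$ the score control has finite energy and is the unique minimizer of the full-horizon cost without stopping times. The value is $\HH((k+1)T)$. If $Q$ is a probability measure, then
\[
\En_1\le\tfrac{25}{24}\,\HH(0),\qquad\sum_{k\ge1}\En_k\le\HH(2T)+\tfrac34\,\HH(0),
\]
and the constant $25/24$ is optimal.
\end{corollary}

\begin{proof}
Proposition \ref{prop:id}, for the initial law $P(kT)$, gives
\[
\En_k=D\big((k+1)T,(k+2)T\big)+H\big(P((k+2)T)\,|\,P(kT)\big).
\]
By \eqref{eq:twotime} with the single speed $(k+2)/k$, the last term is at most $D(0,(k+2)T)/(k(k+2))$. Since $P(kT)$ has a positive density, Theorem \ref{thm:end} and \eqref{eq:J} give the first assertions. The bound on the sum follows from $\sum_{k\ge1}1/(k(k+2))=3/4$. Finally, $\En_1$ coincides with \eqref{eq:id} when $(T,s)$ is replaced by $(2T,T)$, and $K(1/2)=25/24$.
\end{proof}

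\subsection{Beyond diffusions}

Since the energy of a control is a relative entropy, the problem makes sense without a drift. Let $X$ now be the coordinate process of a stationary Markov law $\QQ$ on an arbitrary measurable state space, with marginal probability measure $Q$. Assume that its semigroup $(\mathsf T_t)$ is symmetric and strongly continuous on $L^2(Q)$. Jumps and infinite-dimensional state spaces are allowed.

Given a probability density $\ell_0$ with respect to $Q$, set $\ell(t,\cdot):=\mathsf T_t\ell_0$ and $\PP:=\ell_0(X(0))\cdot\QQ$. Define $L$, $P(t)$, $\HH(t)$ and $\PP_*$ as before. In the next theorem, all path measures are restricted to $\Gb(s)$.

\begin{theorem}\label{thm:markov}
In this setting, let $\HH(0)<\infty$ and $0<s<T$. Among the probability measures $\Pi$ on $\Gb(s)$ with $\Xb(0)\sim P(T)$ and $H(\Pi\,|\,\PP)<\infty$, the cost
\[
\E_\Pi[L(T-s,\Xb(s))]+H(\Pi\,|\,\PP)
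\]
has minimum $\HH(T)$, attained only by $\PP_*$. Under $\PP_*$ the process $\Xb$ has the original semigroup, and
\[
H(\PP_*\,|\,\PP)\le K(s/T)\big(\HH(0)-\HH(T+s)\big).
\]
\end{theorem}

\begin{proof}
Choose $\lambda_1,\lambda_2$ as in the proof of Theorem \ref{thm:main}. Apply Lemma \ref{lem:semi} first with $f=g=\ell_0$, $\lambda=\lambda_1$, $t=T/\lambda_1$. Apply it again with $f=\ell(T/\lambda_1,\cdot)$, $g=\ell(T,\cdot)$, $\lambda=\lambda_2$, $t=s/\lambda_2$. This gives
\[
H\big(P(T+s)\,|\,P(T-s)\big)\le c(\lambda_1)\big(\HH(0)-\HH(T)\big)+c(\lambda_2)\big(\HH(T)-\HH(T+s)\big)<\infty .
\]
By reversibility, under $\PP_*$ the process $\Xb$ has semigroup $(\mathsf T_t)$, and $\Xb(s)\sim P(T+s)$. On $\Gb(s)$ we have $\mathrm d\PP/\mathrm d\QQ=\ell(T-s,\Xb(s))$, which is $\PP_*$-a.s.\ positive by the last display. Thus $\PP_*\ll\PP$, and the decomposition in the proof of Proposition \ref{prop:id} gives
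\[
H(\PP_*\,|\,\PP)=\HH(T)-\HH(T+s)+H\big(P(T+s)\,|\,P(T-s)\big).
\]
This proves the bound and the admissibility of $\PP_*$. For any admissible $\Pi$ we have, $\Pi$-a.s.,
\[
L(T-s,\Xb(s))+\log\frac{\mathrm d\Pi}{\mathrm d\PP}=\log\frac{\mathrm d\Pi}{\mathrm d\QQ}=L(T,\Xb(0))+\log\frac{\mathrm d\Pi}{\mathrm d\PP_*}.
\]
So its cost is well defined and equals $\HH(T)+H(\Pi\,|\,\PP_*)$.
\end{proof}

\appendix

\section{The optimality of the constant}\label{app:sharp}

\begin{proof}[Proof of Theorem \textup{\ref{thm:main}(iii)}]
It suffices to treat $n=1$, because adding independent stationary Ornstein--Uhlenbeck coordinates changes neither $\En$ nor $\HH$.

Let $v\in C^\infty(\R)$ be positive to the left of a point $z>0$, negative to its right, and constant near each of $\pm\infty$. Put $U(y):=\int_y^zv\ge0$. For large $N$, take
\[
\Psi(x):=N^2U(x/N),\qquad P(0):=\mathcal N(0,N^{-2}).
\]
These data satisfy the assumptions of \cite{KT}. The measure $Q$ is finite, and the logarithm of its normalizing constant is $O(\log N)$. The process $\widehat X:=X/N$ solves $\mathrm d\widehat X=v(\widehat X)\dd t+N^{-1}\mathrm dW$. By Gronwall's inequality, $\widehat X(t)\to y(t)$ in $L^1$ as $N\to\infty$, where $\dot y=v(y)$ and $y(0)=0$.

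We first compute the entropies. We have $|\Psi''|\le C$, uniformly in $N$. For each Brownian path, the map $X(0)\mapsto X(t)$ therefore has derivative at least $e^{-Ct}$, and so $p(t,\cdot)\le Ne^{Ct}$. The variance of $X(t)$ is $O(N^2)$, and Gaussian laws maximize differential entropy for given variance. These two facts give $\int p(t,x)\log p(t,x)\dd x=O(\log N)$. Consequently,
\begin{equation}\label{eq:limH}
N^{-2}\HH(t)\longrightarrow2U(y(t)),\qquad t\ge0 .
\end{equation}

Next let $\psi(y):=\int_0^y(\sqrt{v^2+1}-v)$. Its first two derivatives are bounded, and $v\psi'+\frac12(\psi')^2=\frac12$. The generator of $\widehat X$ maps $e^{N^2\psi}$ to $\frac12(N^2+\psi'')e^{N^2\psi}$. Since $N^2\widehat X(0)$ is standard normal, It\^o's formula and Fatou's lemma give
\[
\log\E_\PP\big[e^{N^2\psi(\widehat X(T-s))}\big]\le\tfrac12N^2(T-s)+O(1).
\]
We insert $F(x)=N^2\psi(x/N)$ in \eqref{eq:DV}, and use \eqref{eq:id}, \eqref{eq:limH} and the nonnegativity of relative entropy. The result is
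\begin{equation}\label{eq:ratio}
\liminf_{N\to\infty}\frac{\En(s)}{\HH(0)}\ge
\frac{2U(y(T))-2U(y(T+s))+\big[\psi(y(T+s))-\frac12(T-s)\big]^+}{2U(0)} .
\end{equation}

It remains to choose $v$. Fix $v_1,v_2>0$ and a small $\eta>0$. Let $v$ equal $v_1$ on $[0,v_1T]$ and pass monotonically to $v_2$ over the next interval of length $\eta$. Let it keep this value up to the point $y(T+s)$, and then decrease to zero over an interval of length $\eta$. As $\eta\downarrow0$, the right-hand side of \eqref{eq:ratio} tends to
\[
R:=\frac{2sv_2^2+\big[Tw_1+sw_2-\frac12(T-s)\big]^+}{2Tv_1^2+2sv_2^2},\qquad w_i:=v_i\Big(\sqrt{v_i^2+1}-v_i\Big).
\]
Letting $v_1\downarrow0$ shows that the supremum is at least one. This settles the case $s/T\le\sqrt2-1$.

Otherwise, take $\lambda_1,\lambda_2>1$ from \eqref{eq:speeds}, and $v_i:=(\lambda_i^2-1)^{-1/2}$. Then
\[
w_i-\frac1{2\lambda_i}=v_i^2\Big(\lambda_i-1-\frac{\lambda_i^2-1}{2\lambda_i}\Big)=2v_i^2c(\lambda_i).
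\]
Since $T-s=T/\lambda_1+s/\lambda_2$, we obtain
\[
R=\frac{2Tv_1^2\,c(\lambda_1)+2sv_2^2\,(1+c(\lambda_2))}{2Tv_1^2+2sv_2^2}=K(s/T).\qedhere
\]
\end{proof}

\section{An inequality for symmetric Markov semigroups}

We work in the setting of Theorem \ref{thm:markov}. Let $\chi(a,b):=a\log(a/b)-a+b\ge0$, extended to $[0,\infty)^2$ by lower semicontinuity. For nonnegative $f,g\in L^1(Q)$, write $H(g\,|\,f):=\int\chi(g,f)\dd Q$ and $\Ent(g):=\int g\log g\dd Q$. For probability densities, $H(g\,|\,f)$ is the usual relative entropy.

\begin{lemma}\label{lem:semi}
If $\Ent(g)<\infty$, then for all $\lambda,t>0$,
\[
H(\mathsf T_{\lambda t}g\,|\,\mathsf T_tf)+c(\lambda)\Ent(\mathsf T_{\lambda t}g)\le H(g\,|\,f)+c(\lambda)\Ent(g).
\]
\end{lemma}

\begin{proof}
We start with a dual form of the quadratic bound of \cite{GHPE}: for $a,b>0$ and $z\in\R$,
\begin{equation}\label{eq:scalar}
\lambda(a-b)z+a+b-ae^z-be^{-z}\le\tfrac14(\lambda-1)^2(a-b)\log(a/b).
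\end{equation}
By homogeneity we may take $a=e^\theta$ and $b=e^{-\theta}$. Convexity of $x\mapsto\cosh\sqrt x$ gives
\[
2\cosh(\theta+z)-2\cosh\theta\ge\frac{\sinh\theta}\theta\,(2\theta z+z^2),
\]
where the quotient is read as one at $\theta=0$. So the left side of \eqref{eq:scalar} is at most
\[
\frac{\sinh\theta}\theta\big(2(\lambda-1)\theta z-z^2\big)\le(\lambda-1)^2\,\theta\sinh\theta,
\]
which is the right side.

Suppose first that $f$ and $g$ take values in $[1/j,j]$. For $\delta>0$, let $G:=(\mathsf T_\delta-\mathrm{Id})/\delta$, and let $\pi$ be the symmetric law of $(X(0),X(\delta))$ under $\QQ$. For bounded $h_1,h_2$,
\[
\int h_1\,Gh_2\dd Q=-\frac1{2\delta}\iint\big(h_1(y)-h_1(x)\big)\big(h_2(y)-h_2(x)\big)\,\pi(\mathrm dx,\mathrm dy).
\]
The functions $f^r:=e^{rG}f$ and $g^r:=e^{\lambda rG}g$ take values in $[1/j,j]$, and are differentiable in $r$ in $L^\infty(Q)$. Put $a:=g^r(x)$, $b:=g^r(y)$ and $z:=\log(g^r/f^r)(y)-\log(g^r/f^r)(x)$. Then
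\begin{align*}
\frac{\mathrm d}{\mathrm dr}H(g^r\,|\,f^r)&=\frac1{2\delta}\iint\big(\lambda(a-b)z+a+b-ae^z-be^{-z}\big)\dd\pi,\\
\frac{\mathrm d}{\mathrm dr}\Ent(g^r)&=-\frac\lambda{2\delta}\iint(a-b)\log(a/b)\dd\pi .
\end{align*}
By \eqref{eq:scalar}, the function $r\mapsto H(g^r\,|\,f^r)+c(\lambda)\Ent(g^r)$ is nonincreasing. As $\delta\downarrow0$, the spectral theorem gives $e^{rG}\to\mathsf T_r$ strongly in $L^2(Q)$. In view of the uniform bounds, the lemma follows for such $f$ and $g$.

In general, truncate both functions to $[1/j,j]$. This does not increase $\chi(g,f)$: the truncated values either coincide or have moved towards each other, and $\chi$ decreases under such moves. The entropies of the truncations of $g$ converge to $\Ent(g)$ by dominated convergence. The truncations converge in $L^1(Q)$, and so do their images under the semigroup. Fatou's lemma, applied to the left-hand side along an a.e.\ convergent subsequence, completes the proof.
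\end{proof}

\end{document}
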